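# HOW LONG MUST AMPLY SATISFIED CONSTRAINTS BE KEPT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Geoffrion's reduction procedure when every violated constraint is added, and a constraint is deleted only after it has been amply satisfied k times in a row. If there are n variables and the subproblems have unique solutions, then k = n ensures termination within n+1 subproblems. We show that a delay of n^{1−o(1)} is not enough: from a suitable initial set of constraints, 2^{Ω(n)} subproblems can be needed on a linear program of polynomial size. For concave programs with m linear constraints in a large fixed dimension n, a delay of n/20 still allows m^{Ω(n)} subproblems. Finally, suppose the subproblems have unique solutions and at most r binding constraints, with r > k fixed and the dimension unrestricted. Then the worst case is m^{r−k−o(1)}, so each round of delay lowers the exponent by exactly one.

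---

This paper concerns the number of subproblems solved by Geoffrion's reduction procedure [6]. That procedure alternately adds violated constraints and deletes amply satisfied ones. Geoffrion proved that it terminates, and suggested that adding all violated constraints should keep the number of subproblems relatively small. Implementations often take the further precaution of postponing deletion; see [9] for such an age limit in column generation. We ask how much these two measures together can guarantee.

If nothing is deleted, an argument of Clarkson [3] (see also [2]) limits the number of subproblems to n+1. Exponential examples are classical when one constraint is exchanged at a time [8]. For parity games, Friedmann [5] gave one for a rule that optimizes over all improving switches, which is analogous to adding all violated constraints with immediate deletion. We know of no published superpolynomial lower bound with delayed deletion. Our concern is with delays so long that they approach the range in which Clarkson's argument applies.

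Section I states the procedure, proves an upper bound, and shows how to prescribe a run. Section II builds a counter that defeats a delay proportional to n. Section III realizes such a counter by a linear program of polynomial size, for delays up to n^{1−o(1)}. Section IV shows that the upper bound has the right exponent in terms of the number of binding constraints. The last section discusses what remains open.

The constructions borrow Behrend's use of lattice points on a sphere [1], the related device of fixing a Gram matrix (cf. [7]), and the shift-and-add codes used in zigzag decoding [10].

## I. THE PROCEDURE WITH DELAYED DELETION

Let f and g_i, i ∈ M, be concave on a convex set X ⊆ Rⁿ, with |M| = m. For S ⊆ M consider

(P_S)  Maximize f(x) over x ∈ X subject to g_i(x) ≥ 0, i ∈ S.

The problem to be solved is (P) = (P_M). A constraint is *violated*, *binding* or *amply satisfied* at x according as g_i(x) is negative, zero or positive. Fix an integer k ≥ 1, the *delay*, and write K = k+1 throughout.

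**Step 0:** Take a set S_0 for which (P_{S_0}) has an optimal solution, and put t = 0.

**Step 1:** Stop if (P_{S_t}) is infeasible. Otherwise find an optimal solution x_t, and let V_t be the set of constraints it violates. Stop if V_t = ∅.

**Step 2:** Obtain S_{t+1} from S_t ∪ V_t by deleting the constraints that are amply satisfied at all of x_{t−k+1}, …, x_t. (Delete nothing if t < k−1.) Increase t by one and go to Step 1.

Let E_t be the set of members of S_t binding at x_t. Then

(1)  E_t ∪ V_t ⊆ S_u for t < u ≤ t+k.

Suppose the subproblems have unique optimal solutions. Then x_t is also the unique optimal solution of (P_{E_t}), since a short step toward any other point that is feasible there and no worse would remain feasible in (P_{S_t}) (cf. [6, Lemma 1.1]). Hence f(x_t) strictly decreases. In particular, the case k = 1 is Geoffrion's procedure with all violated constraints added.

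### An Upper Bound

Say that subproblem t has *rank at most r* if some B_t ⊆ E_t with |B_t| ≤ r gives the same optimal value. The rank is always at most n. This follows from Helly's theorem, applied to {x ∈ X : f(x) > f(x_t)} and the sets {x ∈ X : g_i(x) ≥ 0}, i ∈ E_t.

**Theorem 1.1:** Suppose each of the first T subproblems has a unique optimal solution and rank at most r. If k ≤ r, then

$$T\le (k+1)\sum_{i=0}^{r-k}\binom mi .$$

If k ≥ r, then T ≤ r+1.

**Proof:** If s < t, then f(x_s) > f(x_t), so V_s meets B_t. (Thus the pairs form a skew set-pair system, as in [4].) By (1), the sets B_s, V_s, V_{s+1}, …, V_{s+k} are pairwise disjoint. Hence |B_t − B_s| ≥ K whenever t ≥ s+K.

For t = K, 2K, …, remove any k elements from B_t. What remains is nonempty, has at most r−k elements, and is contained in none of B_0, B_K, …, B_{t−K}. These remainders are therefore distinct, which gives the first bound. If k ≥ r, the same argument applies with r in place of k. ∎

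The second assertion is Clarkson's observation.

### Prescribing a Run

Let x_0, …, x_{T−1} be points of X, let V_t be the set of constraints violated at x_t, and let B_t ⊆ M. Call s *recent at t* if max(0, t−k) ≤ s < t. The pairs (x_t, B_t) form a *script* if:

- (S1) every member of B_t is binding at x_t;
- (S2) every member of V_t is amply satisfied at x_s for all s recent at t;
- (S3) for t ≥ 1, every member of B_t belongs to B_s ∪ V_s for some s recent at t.

**Lemma 1.1:** Suppose each x_t in a script is the unique optimal solution of (P_{B_t}). Then, from S_0 = B_0, the first T subproblems have the unique optimal solutions x_0, …, x_{T−1}.

**Proof:** We show inductively that B_t ⊆ S_t and V_t ∩ S_t = ∅, which suffices. The inclusion follows from (S1), (S3) and (1). Let i ∈ V_t. If t ≥ k, then (S2) and Step 2 exclude i from S_t. If t < k, then (S1) and (S2) show that i is not in S_0 and has never been added. ∎

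Call a script *separated* if Σ_{i∈B_t} g_i(x_s) < 0 whenever s < t.

**Lemma 1.2:** For a separated script with affine g_i, there is a piecewise linear concave f on X = conv{x_s} that satisfies the hypothesis of Lemma 1.1.

**Proof:** Let f(x) be the maximum of −Σ θ_s Λ^s over all representations of x as a convex combination Σ θ_s x_s. Choose a, b > 0 so that Σ_{i∈B_t} g_i(x_s) is at most −a for s < t and at most b for s > t. Take Λ > 1 + b/a.

Represent a feasible point of (P_{B_t}) as a convex combination. Let θ_− and θ_+ be the total weights on s < t and on s > t. Feasibility gives aθ_− ≤ bθ_+, and so

Σ θ_s Λ^s − Λ^t ≥ Λ^t((Λ−1)θ_+ − θ_−).

The right side is positive unless θ_+ = θ_− = 0, in which case the point is x_t. ∎

Such polyhedral examples can always be made feasible. Introduce a variable ξ, with ξ ≥ 0 included in the definition of X. Replace g_i by g_i + ξ and f by f − πξ. If π exceeds the sum of a set of optimal multipliers of each (P_{B_t}), the unique optimal solutions become (x_t, 0). We call this the *penalty device*.

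## II. DELAY PROPORTIONAL TO THE DIMENSION

**Theorem 2.1:** Fix k, d ≥ 1. For all large m there is a feasible concave program with at most 10k+6d+4 variables and m linear constraints on which the procedure, from a suitable S_0, solves Ω(m^{d/2}) subproblems with unique optimal solutions. Here X is polyhedral and f is piecewise linear, with no restriction on the size of their descriptions.

For fixed n ≥ 20k this gives Ω(m^{n/24−1}) subproblems, against the upper bound O(m^{n−k}).

By (S2), any K consecutive trial solutions must violate disjoint sets of constraints. Yet each of these sets must meet every later B_t. The following object achieves this economically.

A *detector* consists of a finite set Z of states, K colors 0, …, k, and finitely many positions j. Each position has a *symbol map* y_j, which assigns an integer vector to each state. For each symbol y ∈ y_j(Z), state z and color c there is a number A_{j,y}(z,c), and we require:

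- (D1) A_{j,y}(z,c) = 0 if y = y_j(z);
- (D2) for given j, y and z, at most one color c has A_{j,y}(z,c) > 0;
- (D3) Σ_j A_{j,y_j(z′)}(z,c) > 0 for all z′ ≠ z and every c.

### The Counter

Number the states from 0, and consider the times 0 ≤ s < T = 4K(|Z|−1). Time s has *phase* s mod 4K and color c(s) = s mod K. There are two registers, ρ = 0, 1. Write

s + 2Kρ = 4Kτ_ρ(s) + ψ_ρ(s), with 0 ≤ ψ_ρ(s) < 4K.

Register ρ holds the state z^ρ(s) numbered τ_ρ(s). It is *resting* if ψ_ρ < k, *loading* if ψ_ρ = k, and *working* if ψ_ρ ≥ K. In these three cases put κ_ρ(s) = 1, −1/2 and 0, respectively.

We specify each constraint by its violation p_i = −g_i, regarded as a function of time. Square brackets denote indicators, and η > 0 is a parameter. There is a *clock constraint* for each phase φ:

p_φ(s) = [s ≡ φ] − η[φ−s ≡ 1, …, or k]  (mod 4K).

There is also a constraint for each register, position and symbol:

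p_{ρ,j,y}(s) = [ρ working]·A_{j,y}(z^ρ(s), c(s)) − η(‖y − y_j(z^ρ(s))‖² + κ_ρ(s)).

Write p_i⁰ for p_i with η = 0. Let B_t consist of the clock constraints with φ−t ≢ 0, …, k, together with the constraints (ρ, j, y_j(z^ρ(t))) for all j and all ρ working at t.

To obtain points, take any linear space 𝓛 of functions of time that contains 1 and all the p_i. Choose a basis 1, F_1, …, F_n, and put x_s = (F_1(s), …, F_n(s)). Each F ∈ 𝓛 then extends to a unique affine function on Rⁿ with F(x_s) = F(s). Linear identities in 𝓛 hold throughout Rⁿ.

Since ψ_0 and ψ_1 differ by 2K, at each time t one register has K ≤ ψ_ρ(t) < 3K. Call it the *steady* register. It works throughout t, …, t+k.

**Lemma 2.1:** The pairs (x_t, B_t) form a script for every η > 0. It is separated if η is small enough.

**Proof:** (S1) follows from the definitions and (D1). A constraint in B_t − B_{t−1} is either the clock constraint of phase t−1 or a constraint for a current symbol of a register that was loading at t−1. In both cases it is violated at t−1. This proves (S3).

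(S2) is clear for the clock. A register constraint can be violated in only two ways.

1. The register is loading and y is its current symbol. The register was then resting at the k preceding times, when all its constraints are amply satisfied.
2. The register is working and A_{j,y} > 0. Then y is not the current symbol, so ‖y − y_j‖² + κ_ρ ≥ 1/2 as long as the state is unchanged. The k preceding times have the same state and other colors. By (D2), the violation is negative at all of them.

For separation it suffices to show that Σ_{i∈B_t} p_i⁰(s) > 0 for s < t. The clock and each register contribute nonnegative amounts. The clock contributes 1 unless s has the phase of one of t, …, t+k. In that case the register steady at t is working at s and holds an earlier state, so (D3) applies. ∎

**Proof of Th. 2.1:** Let Z = {0, …, Q−1}^d, with coordinates z_0, …, z_{d−1}, and put z_i = 0 for other i. For 0 ≤ j < k+d define

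$$y_j(z)=\sum_{c=0}^{k}8^{k^2-c^2}z_{j-c}\,(1,c).$$

Writing y − y_j(z) = (u,v), put

A_{j,y}(z,c) = 8^{4cj}(u² − 4(v−cu)²).

(D1) is clear. A positive value requires |v/u − c| < 1/2, which gives (D2).

For (D3), put ζ_i = 8^{2ci}(z′_i − z_i). The sum in (D3) equals 8^{2(k²+c²)}(‖U‖² − 4‖U′‖²), where

$$U_j=\sum_{c'}8^{-(c'-c)^2}\zeta_{j-c'},\qquad U'_j=\sum_{c'}(c'-c)\,8^{-(c'-c)^2}\zeta_{j-c'} .$$

Since 2Σ_{e≥1} e·8^{−e²} < 1/3, the triangle inequality gives ‖U‖ > 2‖ζ‖/3 and ‖U′‖ < ‖ζ‖/3. This proves (D3).

Each p_{ρ,j,y}(s) is a quadratic polynomial in the two coordinates of y, and its terms of degree two depend only on the phase. So 𝓛 can be spanned by the 4K phase indicators and three coefficient functions for each pair (ρ,j). This gives at most 4K − 1 + 6(k+d) variables, and the penalty device adds one.

There are O(Q²) constraints, and T = 4K(Q^d − 1). Take Q of order √m and pad with constraints 1 ≥ 0. Lemmas 2.1, 1.2 and 1.1 complete the proof. ∎

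## III. LINEAR PROGRAMS OF POLYNOMIAL SIZE

The objective of Lemma 1.2 encodes the whole run. We now show that, at a slightly shorter delay, a small linear program suffices.

**Theorem 3.1:** There are constants c_1, c_2 > 0 with the following property. Let n be large, and let

$$2\le k\le n\exp\!\big(-c_1\sqrt{\log n\,\log\log n}\big).$$

Then there is a feasible, bounded linear program on which the procedure, from a suitable S_0, solves at least 2^{c_2 n} subproblems with unique optimal solutions. The program has at most n variables, O(n⁶) constraints, encoding length polynomial in n, and X equal to the whole space. The same holds for k = 1 if some of the inequalities are placed in X.

Let a, h ≥ 2 be integers. Among the points of {0, …, a−1}^h, at least a^{h−2}/h have the same Euclidean norm. Assume K ≤ a^{h−2}/h, and let C consist of K such points. We use C as the set of colors, through a bijection ν: C → {0, …, k}. Note that

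(2)  ⟨c,c′⟩ ≤ ⟨c,c⟩ − 1 for distinct c, c′ ∈ C.

Put I = {0, …, ah−1}^h, d = |I| and J = I + C. Then |J| ≤ (1+1/h)^h d ≤ 3d. For c ∈ C and j ∈ J we have 0 ≤ ⟨c,j⟩ < 2h²a². Also 2h²a²K ≤ d.

Let Z = {0,1}^I, with z_i = 0 outside I. Define

$$G_j=\sum_{c\in C}z_{j-c},\qquad H_j=\sum_{c\in C}\nu(c)z_{j-c},$$

$$N_{j,c}=H_j-\nu(c)G_j,\qquad R_{c,l}=\sum_{j\in J:\ \langle c,j\rangle=l}N_{j,c}^2 .$$

Put W = 4K⁵. There are two kinds of position, O(d) in all.

- Position j ∈ J has the symbol (G_j, H_j). Writing y − y_j(z) = (u,v), put

  A_{j,y}(z,c) = W^{⟨c,j⟩}((1 − 2z_{j−c})u − K(v − ν(c)u)²).

- Position (c,l), for c ∈ C and 0 ≤ l < 2h²a², has the symbol R_{c,l}. Put A_{(c,l),y}(z,c) = KW^l(y − R_{c,l}(z)), and let A_{(c,l),y} vanish at the other colors.

The second kind makes the sum in (D3) affine in z′.

**Lemma 3.1:** This is a detector. The sum in (D3) equals Σ_{i∈I} β_i(z,c)(z′_i − z_i), where β_i is affine in z for fixed c, and is a nonzero integer with the sign of 1 − 2z_i.

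**Proof:** (D1) is clear, as is (D2) for the second kind of position. For the first kind |u| ≤ K. A positive value therefore forces u ≠ 0 and v = ν(c)u, which determines c.

Put Δ = z′ − z. Each N = N_{j,c} is linear, so N(z′)² − N(z)² − N(Δ)² = 2N(z)N(Δ). The sum in (D3) is therefore

$$\sum_{j\in J}W^{\langle c,j\rangle}\big((1-2z_{j-c})G_j(\Delta)+2K\,N_{j,c}(z)N_{j,c}(\Delta)\big).$$

The coefficient of Δ_i is

$$\beta_i=\sum_{c'\in C}W^{\langle c,i+c'\rangle}\big(1-2z_{i+c'-c}+2K(\nu(c')-\nu(c))N_{i+c',c}(z)\big).$$

The term c′ = c is W^{⟨c,i+c⟩}(1 − 2z_i). By (2) and |N_{j,c}| ≤ K², the other terms total at most 3K⁵W^{⟨c,i+c⟩−1} in absolute value. So β_i has the asserted sign. Since Δ_i is 0 or 1 − 2z_i, (D3) follows. ∎

### The Variables

Order I, number the states in binary, and form the counter of Section II. Then τ_1 = τ_0 + e_0, where e_0 = [phase ≥ 2K]. Let e_1, …, e_d be the carries in this binary addition. Consider the following O(d) functions of time. Those depending on a state are taken for both registers.

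1. The phase indicators.
2. The bits z_i^ρ and the carries.
3. The squares G_j², H_j² and (G_j + H_j)².
4. The squares R_{c,l}².
5. For each position j of either kind, the coefficients of degree at most one of the polynomial y ↦ p⁰_{ρ,j,y}(s). Also, for i ∈ I and b ∈ {0,1}, the function

   γ^ρ_{i,b} = [ρ working]·β_i(z^ρ, c(s))(b − z_i^ρ).

Let 𝓛 be spanned by the products of these functions with [s even] and with [s odd], and choose its basis from 1 and these products. Each N²_{j,c}, and hence each R_{c,l}, is a linear combination of functions of type 3. So 𝓛 contains all p_i⁰ and all p_i. It also contains the function s itself.

We shall use some *conditional identities*. Each has the form "F = F′ whenever U = 0", where U is a sum of at most two indicators.

- For the binary addition: if e_l = 0, then z¹_l = z⁰_l and e_{l+1} = 0. If e_l = 1, then z¹_l = 1 − z⁰_l and e_{l+1} = z⁰_l.
- Fix the phase and the value of one bit (z^ρ_{j−c} for a position j ∈ J, or z^ρ_i for γ^ρ_{i,b}; none is needed for a position (c,l)). A function of type 5 then equals an affine combination of functions of types 2 and 3. This is read off from the formulas above.

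### The Inequalities

Let Λ be a sufficiently large integer. The following functions are nonnegative at all times.

- (a) The phase indicators, the bits, their complements, and Λ ± F for each listed function F.
- (b) γ^ρ_{i,b} + [ρ not working] − [z_i^ρ ≠ b], by Lemma 3.1.
- (c) (F − y)², where F is G_j, H_j, G_j + H_j or R_{c,l}, and y is any value that F takes.
- (d) ΛU ± (F − F′), for each conditional identity.

Define X by requiring that the product of each of these with each of the two parity indicators be nonnegative. Then X is a polytope with O(d⁶) inequalities, and it contains every x_s. Adding the two parities shows that (a)–(d) themselves are nonnegative on X.

Let Φ_1 be the function s. Let Φ_2 and Φ_3 be the sums of the functions of types 3 and 4, respectively.

**Lemma 3.2:** The point x_t is the unique lexicographic minimizer of (Φ_1, Φ_2, Φ_3) on Π_t = {x ∈ X : p_i⁰(x) ≤ 0, i ∈ B_t}.

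**Proof:** Clearly x_t ∈ Π_t. Let x ∈ Π_t, and call F *exact* if F(x) = F(x_t).

At x the phase indicators are nonnegative and sum to one. The clock constraints make them vanish except for the phases of t, …, t+k. Call the values for these phases θ_0, …, θ_k.

Let ρ be steady at t, and put b_i = z_i^ρ(t). Then [ρ not working] vanishes at x. By (b) and Lemma 3.1,

$$\sum_i[z_i^\rho\ne b_i](x)\ \le\ \sum_i\gamma^\rho_{i,b_i}(x)\ =\ \sum_j p^0_{\rho,j,y_j(b)}(x)\ \le\ 0 .$$

The terms on the left are nonnegative, so all bits of register ρ are exact. From s = 4Kτ_ρ + ψ_ρ − 2Kρ we get Φ_1(x) = t + Σ_{e=0}^k eθ_e. Thus Φ_1(x) ≥ t, and equality makes all phase indicators exact.

Assume equality. Then e_0 is exact. If e_l and one of z⁰_l, z¹_l are exact, then (d) makes the other bit and e_{l+1} exact. So all functions of type 2 are exact, and hence so are all G_j and H_j.

By (c), each square of type 3 is now at least its value at x_t. Minimizing Φ_2 makes these squares exact, and with them the R_{c,l}. In the same way, minimizing Φ_3 makes type 4 exact. Type 5 is then exact by (d).

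Finally, the indicator of the parity opposite to that of t vanishes at x. Its products with Λ ± F are nonnegative, so its product with each listed F vanishes too. Hence all of 𝓛 is exact, and x = x_t. ∎

**Proof of Th. 3.1:** All the functions above, apart from the factor η, take integer values with polynomially many bits in d. The basis of 𝓛 has a nonsingular matrix of values at some set of dim 𝓛 times. By Cramer's rule, the affine extensions therefore have coefficients of polynomial length. So do the vertices of every Π_t, uniformly in t. By Lemma 3.2 there is thus an ε > 0 of polynomial length such that, for every t, the point x_t uniquely maximizes

f = −Φ_1 − εΦ_2 − ε²Φ_3

on Π_t.

We next pass from p_i⁰ to p_i. For every feasible direction w of X at x_t with ‖w‖_∞ = 1, uniqueness gives

max{ −∇f·w, max_{i∈B_t} ∇p_i⁰·w } > 0.

On each facet of the unit cube, minimizing this expression is a linear program of polynomial size. Its minimum is therefore at least 2^{−poly(d)}, uniformly in t. Hence the expression stays positive when p_i⁰ is replaced by p_i, for some η > 0 of polynomial length. Since p_i(x_t) = 0 for i ∈ B_t, the point x_t is the unique optimal solution of (P_{B_t}).

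Lemmas 2.1 and 1.1 now give 4K(2^d − 1) subproblems. The penalty device makes the program feasible, with π of polynomial length.

If k ≥ 2, transfer all inequalities defining X to M and to S_0. Because of its parity factor, each is binding at least at every second time, and ξ ≥ 0 is always binding. None of them is deleted during the script, so the run is unchanged.

It remains to choose the parameters. There are at most c_0 d variables, for an absolute constant c_0. Put

N = n/c_0,  h = ⌈(log N / log log N)^{1/2}⌉,  a = ⌊N^{1/h}/h⌋.

For large n we have a ≥ h, so N/3 ≤ d ≤ N. The permitted values of K extend to

a^{h−2}/h = d/(a²h^{h+1}) = n·exp(−O(√(log n log log n))). ∎

## IV. THE EXACT EXPONENT

**Theorem 4.1:** Fix r > k ≥ 1. For all large m there is a feasible concave program on a polytope X ⊆ R^m, whose m constraints are the nonnegativity conditions, on which the procedure, from a suitable S_0, solves at least

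$$m^{\,r-k}\,2^{-O((\log m)^{3/4})}$$

subproblems. Each has a unique optimal solution and at most r binding constraints.

Put d = r−k. It is enough to construct a long sequence of pairs of disjoint sets B_t, V_t ⊆ M, with |B_t| ≤ r, that satisfies (S3) and:

- (T1) V_s meets B_t whenever s < t;
- (T2) V_t is disjoint from B_s ∪ V_s whenever t−k ≤ s < t.

Indeed, we may then replace the last V_t by ∅. Let x_t have coordinates 0 on B_t, −r on V_t, and 1 elsewhere. This is a separated script ending at a feasible point, so Lemmas 1.2 and 1.1 apply.

For d = 1, take M = {0, …, m−1}, B_t = {t, …, t+k} and V_t = {t+K, t+2K, …} ∩ M, for 0 ≤ t ≤ m−K. From now on assume d ≥ 2.

We regard a word over disjoint alphabets Σ_0, …, Σ_{r−1} as the set of its r symbols.

**Lemma 4.1:** For every ℓ there are alphabets of a common size q and a set 𝒞 of words, with

log₂ q = ℓ⁴ + O(ℓ³),  log₂|𝒞| ≥ dℓ⁴ − O(ℓ³),

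and with the following property. For each w ∈ 𝒞 there is a partial coloring χ_w of the symbols by 0, …, k such that:

- (i) color c occurs in Σ_j only if c ≤ j ≤ c+d−1;
- (ii) every other word of 𝒞 contains, for each c, a symbol of color c that is not in w.

**Proof:** Let Q = 2^ℓ. Consider arrays z of vectors z_{i,e} ∈ {0, …, Q−1}^{ℓ²}, for 0 ≤ i < d and 0 ≤ e < ℓ. Put z_{i,e} = 0 for other e. There are 2^{dℓ⁴} arrays and at most (ℓ²Q²)^{(dℓ)²} = 2^{O(ℓ³)} Gram matrices. Keep a largest class of arrays with the same Gram matrix.

The j-th symbol of the word of z is the sequence

$$\Big(\sum_i z_{i,\,e-ij}\Big)_{0\le e<\ell+dr}.$$

We may take q = (dQ)^{ℓ²(ℓ+dr)}.

To color a symbol of Σ_j different from that of z, find the largest index e at which the two differ. Let δ be their difference there. Assign the color j−i if i is the only index with ⟨δ, z_{i,e−ij}⟩ ≠ 0 and if 0 ≤ j−i ≤ k. Otherwise assign no color. This gives (i).

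Let z′ ≠ z be in the class. Let e_i be the largest e with z′_{i,e} ≠ z_{i,e}, or −∞ if there is none. Given c, choose i to maximize e_i + ic + i²/2, and put j = c+i. For i′ ≠ i this choice gives

e_{i′} + i′j ≤ e_i + ij − (i−i′)²/2 < e_i + ij.

So the j-th symbols last differ at e = e_i + ij. Only the i-th summand differs there, and δ = z′_{i,e_i} − z_{i,e_i}. Equality of the Gram matrices yields

⟨δ, z_{i′,e−i′j}⟩ = 0 for i′ ≠ i,  ⟨δ, z_{i,e_i}⟩ = −‖δ‖²/2 ≠ 0.

Thus the j-th symbol of z′ has color c. This proves (ii), and shows that distinct arrays give distinct words. ∎

Properties (i) and (ii) survive the *reversal* j ↦ r−1−j, c ↦ k−c. The next lemma applies equally to the code and to its reversal.

Call min(j,k) the *standard color* at position j. Extend χ_w by giving the standard color to the symbols of w and to all of Σ_0 and Σ_{r−1}. By (i), this changes no color already assigned.

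For 0 ≤ a ≤ r−1, define χ_w^a to be standard at positions j < a and equal to χ_w at positions j > a. At position a, a symbol receives the standard color if χ_w gives it that color, and no color otherwise. Then χ_w^0 = χ_w, and χ_w^{r−1} is the standard coloring.

**Lemma 4.2:** The colorings χ_w^a and χ_w^{a+1} agree wherever both are defined. Under each χ_w^a, every word of 𝒞 contains all K colors.

**Proof:** The first assertion is immediate from the definition, and so is the second for w itself. In another word, a color c < a occurs at position c. A color c ≥ a occurs under χ_w at some position j ≥ c. It is retained if j > a. If j = a, then c = a is the standard color there, and it is again retained. ∎

**Proof of Th. 4.1:** We first chain the words together, and then define and verify the sets.

*The chain.* Regard each word as an edge joining its first symbol to its last. By (ii), distinct words differ in at least K positions, so any d positions determine a word. The edge multiplicities are therefore at most q^{d−2}. Some component has e edges and v vertices with e/v ≥ |𝒞|/(2q). Since the graph is bipartite, e ≤ (v/2)²q^{d−2}. Hence

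e ≥ |𝒞|²/q^d ≥ 2^{dℓ⁴−O(ℓ³)}.

Keep only the words of this component.

Arrange L = 4Kr copies of the code in a cycle, reversing the odd ones. Identify the last alphabet of each copy with the first alphabet of the next. Let M be the resulting set of at most Lrq symbols. Direct each word from its first symbol to its last. The words form a connected digraph in which every vertex has equal in-degree and out-degree.

An Euler circuit gives words w_u, for all integers u, with period Le and no repetition within a period. The word w_u lies in copy u mod L, and its last symbol is the first symbol of w_{u+1}.

*The sets.* At time s, color copy α as follows. Let u ≡ α (mod L) be nearest to s, with ties broken arbitrarily. Use χ^a_{w_u}, where

a = min(r−1, ⌊|s−u|/(2K)⌋).

A symbol of copy α is *due* at s if its color c satisfies s ≡ α−c (mod K). This is consistent on the shared alphabets, since α−k ≡ α+1.

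We use the times −k ≤ t < T, where T = Le−1; they can be renumbered from zero afterward. For t ≥ 0, put B_t = w_t. For t < 0, let B_t consist of the symbols of w_0 at position 0 and at the positions j with −min(j,k) < t. Let V_s consist of the symbols due at s, *withholding* those that lie in some w_u with max(0, s−k) ≤ u ≤ s.

*Disjointness and (T2).* At two times at most k apart, a given copy has either the same u and values of a differing by at most one, or a = r−1 both times. By Lemma 4.2, no symbol is due at both times. Disjointness of V_t from B_s, for t−k ≤ s ≤ t and s ≥ 0, is ensured by the withholding.

For s < 0 we have B_s ⊆ w_0. Its symbols are not due at any of s, …, −1, and they are withheld at 0, …, k.

*(S3).* Let t ≥ 0 and j ≥ 1. The symbol of w_t at position j is due at t − min(j,k). It is not withheld then, because the words w_{t−2k}, …, w_{t−1} meet copy t mod L only in its first alphabet. The symbol at position 0 belongs to B_{t−1}. For −k < t < 0, the definition gives B_t ⊆ B_{t−1} ∪ V_{t−1}.

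*(T1).* If s < t < 0, the symbol of w_0 at position −s lies in V_s ∩ B_t. Now let t ≥ 0 and s < t, and consider the copy containing w_t. If none of its symbols is withheld at s, Lemma 4.2 provides a symbol of w_t in V_s.

Otherwise, the index u used to color this copy satisfies max(−1, s−K) ≤ u ≤ s+1. Its coloring is then χ_{w_u}, and all its withheld symbols belong to w_u. There are two cases.

- If t ≠ u, then w_t ≠ w_u, since both indices lie in [−1, T−1]. Lemma 4.1(ii) provides a due symbol of w_t outside w_u.
- If t = u, then t = s+1. Only position 0 of w_t is withheld, and position 1 is due.

This proves (T1).

Given m, take the largest ℓ with Lrq ≤ m, and pad M with unused indices. Then log₂ m = ℓ⁴ + O(ℓ³) and log₂ T ≥ dℓ⁴ − O(ℓ³), as required. ∎

## V. DISCUSSION

Theorems 1.1 and 4.1 determine the exponent of the worst case for every fixed rank and delay, when solutions are unique. The examples of Theorem 4.1 use m variables. In terms of the number n of variables, we know only the order of the exponent: it is Θ(n) for large n and k ≤ n/20. We have not tried to optimize the constant 20.

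For linear programs of polynomial size whose subproblems have unique solutions, delay n gives at most n+1 subproblems, while delay n^{1−o(1)} allows 2^{Ω(n)}. Whether delay εn allows exponentially many is open. The loss in Theorem 3.1 arises in the use of lattice points on a sphere.

The linear programs of Section III are degenerate. They rely on the convention, taken from [6], that a binding constraint is kept whatever its multiplier. All our examples also start from a chosen S_0.

Geoffrion permits the addition of constraints that are not currently violated. Our lower bounds do not cover rules that use this freedom.
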